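# Support Recovery with Individual Iterates: Online Sparse Kaczmarz without the Irrepresentable Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Individual iterates of stochastic mirror descent are often preferred to averages because they look sparser. We prove a high-dimensional form of this observation for the online sparse Kaczmarz method. We consider sub-Gaussian linear regression in dimension $d$ with a well-conditioned covariance and $s$ nonzero coefficients, where these coefficients and the threshold are of the order of the noise level. No irrepresentable or incoherence condition is imposed, so the lasso need not be sign consistent. We use stagewise step sizes with random, data-independent stage lengths. The expected number of sign errors of the final iterate is then an arbitrarily small fraction of $s$ after $s\,\mathrm{polylog}(d)$ examples. After $s^{2+\varepsilon}\,\mathrm{polylog}(d)$ examples, all its signs are correct with high probability.

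The exponent 2 is sharp for this class of problems, which allows $s$-sparse initial points. From one such point, no predictable step sizes below an inverse-logarithmic cap produce a correctly supported iterate within $s^2/\mathrm{polylog}(s)$ steps. We also exhibit runs whose final iterate has no false positive while their suffix average has $s/\mathrm{polylog}(s)$ of them.

## 1 Introduction

Stochastic first-order methods process one example at a time and store little more than the current model. In sparse learning, the model should also indicate which features matter. Mirror descent offers a simple way to encourage this: an $\ell_1$ term in the mirror map makes each iterate a soft-thresholded copy of a dual vector. For least squares, this gives the sparse Kaczmarz method [11, 14], a stochastic form of the linearized Bregman iteration [2].

Most optimal error bounds for stochastic methods concern averages, and averaging can fill in zero coordinates. Lei, Yang, Tang and Zhou [9] therefore proposed returning an individual iterate. In their sparse Kaczmarz experiment, the true image has 1686 nonzero components. Their individual iterate has 1828, the suffix average has 1943, and the uniform average has 4096. They left open a theoretical explanation of this advantage.

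The available theory does not suggest that such iterates should find the right variables on correlated data. Let $H$ be the second-moment matrix of the features, and let $S$ be the support of the true model $w^*$. The lasso essentially requires the *irrepresentable condition*

$$\|H_{S^cS}H_{SS}^{-1}\operatorname{sgn}(w^*_S)\|_\infty<1 \tag{1.1}$$

for sign consistency [18, 20]. Conditions of this type also underlie the support guarantees for linearized Bregman iterations [12] and streaming sparse regression [15]. Yet (1.1) can fail when $H$ has condition number 3. Can an unmodified iterate recover the support without (1.1), from far fewer examples than features? If so, how many does it need?

In this paper we answer both questions for well-conditioned designs, when the nonzero coefficients and the threshold are comparable to the noise level. With a suitable step-size schedule, $s^{2+\varepsilon}\,\mathrm{polylog}(d)$ examples suffice. Nearly $s^2$ are necessary from some $s$-sparse initial points, whichever iterate is selected. The mechanism is the noise itself. Correlation can drive a spurious dual coordinate to the threshold, but fresh noise then keeps it below the threshold most of the time. An individual iterate benefits from this, whereas an average records every crossing.

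Section 2 describes the algorithm and the idea behind it. Section 3 states the results, Section 4 compares them with earlier work, and Section 5 concludes. All proofs are in the supplementary material.

## 2 Algorithm with Motivation

### 2.1 Background

We observe independent copies $(x_t,y_t)$ of $(x,y)$, where $x\in\mathbb R^d$ and $y=\langle w^*,x\rangle+\xi$. Mirror descent on the squared loss with mirror map $\lambda\|w\|_1+\frac12\|w\|_2^2$ reads

$$v_{t+1}=v_t-\eta_t(\langle w_t,x_t\rangle-y_t)x_t,\qquad w_{t+1}=\mathcal S_\lambda(v_{t+1}). \tag{2.1}$$

Here $\mathcal S_\lambda(a)=\operatorname{sgn}(a)(|a|-\lambda)_+$ acts coordinatewise, $\operatorname{sgn}(0)=0$, and $v_1=w_1+\lambda\operatorname{sgn}(w_1)$. This is update (5.1) of [9] with the smoothing parameter set to zero. We write $\|\cdot\|$ for the Euclidean norm and measure variable selection by

$$\operatorname{Err}(w)=\#\{j:\operatorname{sgn}w(j)\ne\operatorname{sgn}w^*(j)\}.$$

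### 2.2 Algorithm

We leave (2.1) unchanged and choose only its step sizes.

> **Algorithm 1: Stagewise online sparse Kaczmarz**
>
> **Input:** $w_1,\lambda,\eta$ and positive integers $n,k$.
>
> 1. Set $\alpha_0=\alpha_1=\eta$ and $\alpha_{i+1}=\sqrt{\alpha_i/n}$ for $i\ge1$.
> 2. Set $n_0=n$. Draw $n_1,\dots,n_k$ uniformly from $\{n,\dots,2n-1\}$, independently of each other and of the data.
> 3. For $i=0,\dots,k$, perform $n_i$ updates (2.1) with step size $\alpha_i$.
> 4. **Return** the final iterate $\hat w$.

The algorithm uses fewer than $(2k+1)n$ examples, with $O(d)$ memory and $O(d)$ operations per example. The threshold $\lambda$ never changes, and the output is not post-processed.

### 2.3 Motivation

The following picture is heuristic, but it guides the proofs. Suppose that the dual variable of a coordinate $j\notin S$ has been pushed to $\lambda$. Above $\lambda$, the coordinate contributes to the residual and is pulled back. Inside $[-\lambda,\lambda]$, it has no restoring force of its own. It therefore resembles a reflected random walk.

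With step size $\alpha$, its excursions above $\lambda$ have height about $\sqrt\alpha$. In $n$ steps it explores a depth of about $\alpha\sqrt n$ below $\lambda$. It should thus be active for a fraction $(\alpha n)^{-1/2}$ of the time, although it is active *at some time* in a long window with constant probability.

At a random stopping point, few coordinates remain within $\sqrt{\alpha_i}$ of the threshold. The choice $\alpha_{i+1}\sqrt n=\sqrt{\alpha_i}$ lets the next stage thin out these survivors without bringing the others back. The gains multiply to nearly $(\eta n)^{-1}$.

The difficulty is that coordinates push one another through $H$, and the noise in the $s$ true coordinates disturbs all the others. Lemma B.2 shows that each stage nevertheless achieves the predicted gain, up to logarithmic factors.

## 3 Optimal Support Recovery Rates

We rescale so that the noise has unit variance. The following assumptions involve one constant $B\ge1$.

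**(A1)** The matrix $H=\mathbb E[xx^\top]$ satisfies $B^{-1}I\preceq H\preceq I$, and $\|\langle u,x\rangle\|_{\psi_2}\le B\|u\|$ for all $u$. The noise $\xi$ is independent of $x$, with mean zero, variance one and $\|\xi\|_{\psi_2}\le B$.

**(A2)** Each of $w^*$ and $w_1$ has at most $s$ nonzero entries, where $1\le s\le d$. All entries have magnitude at most $B$, and the nonzero entries of $w^*$ have magnitude at least $B^{-1}$. Also, $B^{-1}\le\lambda\le B$.

Here $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. The choice $w_1=0$ is allowed.

These assumptions permit arbitrarily large violations of (1.1). Start from the identity matrix, set the entries linking one index $j\notin S$ to each of the $s$ indices in $S$ equal to $1/(2\sqrt s)$, and multiply by $2/3$. The eigenvalues lie in $[1/3,1]$, while the left side of (1.1) equals $\sqrt s/2$ for positive $w_S^*$.

### 3.1 Upper bounds

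The results of this subsection are proved in Appendices A and B.

**Theorem 1.** *Assume (A1) and (A2). There is a constant $C_0$, depending only on $B$, with the following property. Let $n\ge2$, $\ell\ge C_0\log(dn)$ and $N=\eta n$, and suppose that*

$$\eta\le\frac1{\ell^3\max\{s,\sqrt n\}},\qquad N^{2^{1-k}}\ge\ell. \tag{3.1}$$

*Then the output of Algorithm 1 satisfies*

$$\mathbb E[\operatorname{Err}(\hat w)]\le\frac{s\,\ell^{5k}}{N^{1-2^{-k}}}. \tag{3.2}$$

*Moreover, with probability at least $1-1/(dn)$,*

$$\|\hat w-w^*\|^2\le\frac{s\,\ell^3N^{2^{1-k}}}{n}. \tag{3.3}$$

**Corollary 2.** *Assume (A1) and (A2). Let $n\ge2$ and $\delta\in(0,1)$, and take $\ell=C_0\log(dn)$ and $\eta=1/(\ell^3\max\{s,\sqrt n\})$.*

*(a) If $k=1$ and $\min\{n/s,\sqrt n\}\ge\ell^{13}/\delta^2$, then $\mathbb E[\operatorname{Err}(\hat w)]\le\delta s$.*

*(b) If*

$$n\ge\max\Big\{\ell^{6+2^k},\ \big(s\ell^{5k+3}/\delta\big)^{2/(1-2^{-k})}\Big\},$$

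*then, with probability at least $1-\delta-1/(dn)$,*

$$\operatorname{sgn}(\hat w)=\operatorname{sgn}(w^*)\qquad\text{and}\qquad\|\hat w-w^*\|^2\le s\ell^3n^{-1+2^{-k}}.$$

For fixed $\varepsilon,\delta>0$, a fixed number of stages therefore gives exact recovery from $s^{2+\varepsilon}\,\mathrm{polylog}(d)$ examples. In this regime the schedule does not depend on $s$.

For the largest $k$ allowed by (3.1), we have $N^{2^{1-k}}<\ell^2$ and $k=O(\log\log n)$. The bound (3.3) is then at most $s\ell^5/n$. Up to logarithms, this is the rate of least squares with known support.

### 3.2 Lower bounds

The next theorem, proved in Appendix C, shows that the quadratic dependence on $s$ belongs to the iteration itself. Step sizes are *predictable* if $\eta_t$ depends only on earlier examples and independent randomness.

**Theorem 3.** *Let $x\sim\mathcal N(0,I_d)$ and $\xi\sim\mathcal N(0,1)$ be independent, and let $\lambda=1$. Suppose that $w^*(j)=0$ and $w_1(j)=1$ on a set $D$ of $s\ge2$ indices. Let $T\ge2$ and $L=\log(sT)$. There is an absolute constant $c>0$ such that each of the following holds with probability at least $1-1/(sT)$.*

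*(a) If $T\le cs^2/L^3$ and the step sizes are predictable with values in $[0,c/L]$, then every one of $w_1,\dots,w_T$ has at least $cs/\sqrt{TL}$ nonzero entries in $D$.*

*(b) If $T\ge L/c$ and the step size is a constant $\eta\le c/L$ with $L/(cs)\le\eta\sqrt T\le1$, then the average of $w_t$ over $T/2\le t\le T$ has at least $cs\eta\sqrt T$ nonzero entries in $D$.*

For example, take $d=2s$, let $w^*$ be the indicator of $D^c$, and let $w_1$ be the indicator of $D$. Then (A1) and (A2) hold with $B=2$. Part (a) shows that the exponent 2 cannot be lowered over this class, even with adaptive step sizes below the cap and an oracle choosing the iterate.

The same instance separates individual iterates from suffix averaging. Take $k=1$, $n=s^5$ and the parameters of Corollary 2, so that the step size is constant. As $s\to\infty$, the final iterate has exactly the right signs with probability tending to one, by (3.2). On the same run, part (b) shows that the suffix average has $\Omega(s/\log^3s)$ false positives with probability tending to one.

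## 4 Discussions

We discuss related work on Bregman iterations, identification and online sparse estimation.

The sparse Kaczmarz method was introduced in [11]. Schöpfer and Lorenz [14] proved linear convergence for consistent systems, and Lei and Zhou [10] studied convergence with noisy data. These results bound the distance to the solution, which does not limit the number of small nonzero entries. Our Lemma A.1 uses an error bound of the kind found in [14].

The closest support guarantee is that of Osher, Ruan, Xiong, Yao and Yin [12]. They show that the full-batch linearized Bregman path reaches the correct signs under an irrepresentable condition, which keeps spurious coordinates from entering before a stopping time. The support guarantee of Steinhardt, Wager and Liang [15] for streaming data also uses irrepresentability. In Theorem 1, spurious coordinates may enter, and the proof shows that noise removes them. To our knowledge, no earlier result gives exact support recovery for the iterates of (2.1) without such a condition and with a sample size polylogarithmic in $d$.

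Lee and Wright [8] and Duchi and Ruan [3] prove identification results for dual averaging under a nondegeneracy condition. Without nondegeneracy, Fadili, Garrigos, Malick and Peyré [4] place the support of regularized estimators and variance-reduced iterates between the true support and an enlarged one. These results concern a fixed problem as the number of examples or iterations grows.

Multistage mirror descent achieves fast estimation rates for sparse problems [1, 7], and online methods with explicit sparsity constraints are also available [19]. Under (A2), hard-thresholding an accurate estimate at level $1/(2B)$ recovers the support from $s\,\mathrm{polylog}(d)$ examples. We do not improve on that sample size. Our results concern the sparsity of the iterates themselves, which is the subject of the question in [9]. Theorem 3 shows that dispensing with post-processing can cost a factor of nearly $s$.

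Several ingredients are borrowed. Stagewise step sizes appear in [6], and random stopping in [5]. Step 1 of Lemma B.2 adapts Tanaka's bound on the total reflection in a convex domain [16]. Step 3 is a discrete counterpart of the Itô–Tanaka argument for occupation times [13].

## 5 Conclusion

Under (A1) and (A2), individual sparse Kaczmarz iterates recover the support without an irrepresentable condition. The worst-case sample size has exponent 2 in the sparsity, and suffix averaging can lose this property.

Two restrictions remain. The upper bound uses random stage lengths and does not cover every fixed choice of them. The lower bound uses a nonzero initial point, so the optimal exponent for $w_1=0$ is not determined here. We have not optimized the logarithmic factors.

---

# Supplementary Material

## A Stability of the Iterates

In Appendices A and B, the letters $c,C$ denote positive constants depending only on $B$. They do not depend on $C_0$, which we take sufficiently large. A quantity is *negligible* if it is at most $(dn)^Ce^{-c\ell}$. This property is preserved by square roots and by multiplication by fixed powers of $dn$.

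Call a deterministic schedule *admissible* if it uses the step sizes of Algorithm 1, stage 0 has length $n$, and all other stages have lengths in $[n,3n]$. Stage $i$ runs from index $t_i$ to $t_{i+1}$, with $t_0=1$. Put $N_i=n\alpha_i=N^{2^{1-i}}$ for $i\ge1$. Since $\alpha_{i+1}/\alpha_i=N_i^{-1/2}\le1/2$ for $1\le i\le k$, condition (3.1) gives

$$\ell/n\le\alpha_k\le\dots\le\alpha_0=\eta,\qquad \eta s\le\ell^{-3},\qquad\sum_t\eta_t^2\le5\ell^{-6},\qquad s,\ell,k\le n. \tag{A.1}$$

Write

$$h_t=w_t-w^*,\qquad\sigma_t^2=1+\|h_t\|^2,\qquad\zeta_t=(\langle h_t,x_t\rangle-\xi_t)x_t-Hh_t,$$

so that $v_{t+1}=v_t-\eta_t(Hh_t+\zeta_t)$. Let $\mathbb E_t$ condition on the examples before $t$. For any vector $u$ determined by those examples, $\langle u,\zeta_t\rangle$ is conditionally centered and satisfies

$$\|\langle u,\zeta_t\rangle\|_{\psi_1}\le C\sigma_t\|u\|,\qquad\mathbb E_t\langle u,\zeta_t\rangle^2\ge\|u\|^2/B. \tag{A.2}$$

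The first bound holds because a product of sub-Gaussian variables is sub-exponential. The second holds because $\xi_t\langle u,x_t\rangle$ is uncorrelated with functions of $x_t$.

A centered variable $Y$ with $\|Y\|_{\psi_1}\le b$ satisfies $\mathbb Ee^{\theta Y}\le e^{C\theta^2b^2}$ for $|\theta|b\le c$ [17, Section 2.7]. Consider martingale differences $Y_t$ whose conditional $\psi_1$-norms have squares summing to at most a deterministic $V$. The maximal inequality for the exponential supermartingale with $\theta=\pm c/\sqrt V$ gives

$$\mathbb P\Big(\max_m\Big|\sum_{t\le m}Y_t\Big|>a\sqrt V\Big)\le Ce^{-ca}\qquad(a>0). \tag{A.3}$$

Finally, define

$$v^*=w^*+\lambda\operatorname{sgn}(w^*),\qquad\|u\|_\star^2=\langle u,H^{-1}u\rangle,\qquad J_t=S\cup\{j:|v_t(j)|>\lambda/2\}.$$

We have $\|u\|^2\le\|u\|_\star^2\le B\|u\|^2$. Subvectors are padded with zeros when needed.

**Lemma A.1.** *For an admissible schedule, the following hold outside an event of negligible probability.*

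*(a) $|J_t|\le Cs$ and $\|h_t\|^2\le Cs$ for all $t$.*

*(b) $\|h_t\|^2\le Cs\ell^2\alpha_i$ whenever $0\le i\le k$ and $t\ge t_i+n$.*

*Proof.* By (A.2), we may discard the event that $\|\zeta_t\|_\infty>\ell\sigma_t$ for some $t$.

(a) Set

$$M_t=-\sum_{r<t}\eta_r(\zeta_r)_{S^c},\qquad X_t=v_t-v^*-M_t,\qquad E_t=\|X_t\|_\star^2+\sum_{r<t}\eta_r\|h_r\|^2.$$

By (A2), $E_1\le C_1s$ for a constant $C_1\ge1$. Let $\tau$ be the first time that $E_t>2C_1s$ or $\|M_t\|_\infty>\lambda/4$.

For $t<\tau$ we have $X_t(j)h_t(j)\ge h_t(j)^2$ for every $j$. On $S$, this holds because $\mathcal S_\lambda$ is nondecreasing and 1-Lipschitz. Off $S$, it follows from $v_t(j)w_t(j)=w_t(j)^2+\lambda|w_t(j)|$. Thus $\|h_t\|^2\le\|X_t\|^2\le2C_1s$, and

$$\sum_{t<\tau}\eta_t^2\sigma_t^2\le5\ell^{-6}+C\eta s\le C\ell^{-3}.$$

Since $X_{t+1}=X_t-\eta_t(Hh_t+(\zeta_t)_S)$, we obtain, for $t<\tau$,

$$E_{t+1}\le E_t-2\eta_t\langle H^{-1}X_t,(\zeta_t)_S\rangle+Cs\ell^2\eta_t^2\sigma_t^2.$$

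Apply (A.3) with $a=\ell$ to this martingale term and to each coordinate of $M$, all stopped at $\tau$. Except with negligible probability, every $t\le\tau$ satisfies

$$E_t\le C_1s+C\sqrt{s/\ell}+Cs/\ell,\qquad\|M_t\|_\infty\le C/\sqrt\ell.$$

For large $C_0$, the process therefore never stops. Each $j\in J_t\setminus S$ has $|X_t(j)|\ge\lambda/4$, which proves (a).

(b) Consider the separable function

$$\Phi(v)=\tfrac12\|\mathcal S_\lambda(v)\|^2-\langle v,w^*\rangle+\tfrac12\|w^*\|^2+\lambda\|w^*\|_1.$$

Its gradient is 1-Lipschitz and equals $h_t$ at $v_t$. Moreover,

$$\Phi_t:=\Phi(v_t)=\tfrac12\|h_t\|^2+\sum_{j\in S}\big[\lambda|w^*(j)|-(v_t(j)-w_t(j))w^*(j)\big].$$

A summand vanishes if $w_t(j)$ has the correct sign. Otherwise it lies in $[0,2\lambda|w^*(j)|]$, and $|h_t(j)|\ge|w^*(j)|\ge1/B$. Hence $\frac12\|h_t\|^2\le\Phi_t\le C\|h_t\|^2$.

On the event of (a), $\|v_{t+1}-v_t\|_\infty\le2\eta_t\ell\sigma_t\le\lambda/2$. Coordinates outside $J_t$ therefore do not change $\Phi$, and

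$$\Phi_{t+1}\le\Phi_t-\eta_t\|h_t\|^2/B-\eta_t\langle h_t,\zeta_t\rangle+Cs\ell^2\eta_t^2\sigma_t^2.$$

Fix $i$ and let $t\ge t_i$. Since $s\ell^2\alpha_i\le1/\ell$, there are constants $c_1\in(0,1]$ and $C_2\ge1$ such that, with $a=C_2s\ell^2\alpha_i\in[1/n,1]$,

$$\Phi_{t+1}\le\Phi_t-3c_1\eta_t\Phi_t+c_1\eta_ta-\eta_t\langle h_t,\zeta_t\rangle.$$

Put $Y_t=-\eta_t\langle h_t,\zeta_t\rangle/(a+\Phi_t)$. The increment of $\log(a+\Phi_t)$ is at most $Y_t-c_1\eta_t$ if $\Phi_t\ge a$, and at most $Y_t+c_1\eta_t$ otherwise.

The conditional $\psi_1$-norm of $Y_t$ is at most $C\eta_t/\sqrt a$. For $\theta=ca/\alpha_i$ with $c$ small, it follows that $\mathbb E_te^{\theta Y_t}\le e^{\theta c_1\eta_t/2}$. Since $e^{-\theta}$ is negligible, we may assume that

$$\sum_{r\in I}(Y_r-c_1\eta_r/2)\le1\quad\text{for every time interval }I\text{ starting at or after }t_i.$$

Let $t\ge t_i+n$. If $\Phi_r\ge a$ throughout $[t_i,t)$, then $\log a\le\log(Cs)+1-c_1\ell/2$. This is impossible for large $C_0$. Summing from the last $r<t$ with $\Phi_r<a$ instead gives $\log(a+\Phi_t)\le\log(2a)+3$. This proves (b). ∎

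## B Proofs of the Upper Bounds

We first subtract the fluctuations generated by the true coordinates. Let $A=H_{S^cS}H_{SS}^{-1}$, whose operator norm is at most $B$. Starting from $o_{t_1}=0$, define

$$o_{t+1}=(I-\eta_tH_{SS})o_t-\eta_t(\zeta_t)_S.$$

In the block decomposition $(S,S^c)$, put

$$p_t=(o_t,Ao_t),\quad u_t=v_t-v^*-p_t,\quad b_t=h_t-(o_t,0),\quad\zeta'_t=\big(0,(\zeta_t)_{S^c}-A(\zeta_t)_S\big).$$

Because $AH_{SS}=H_{S^cS}$, these definitions give

$$u_{t+1}=u_t-\eta_t(Hb_t+\zeta'_t). \tag{B.1}$$

Whenever $w_t$ has the correct signs on $S$,

$$(b_t)_S=(u_t)_S,\qquad b_t(j)=w_t(j)=\mathcal S_\lambda(u_t(j)+p_t(j))\quad(j\notin S). \tag{B.2}$$

Set $\rho_i=\ell\alpha_i\sqrt n$ for $1\le i\le k+1$. Then $\rho_1\le\ell^{-2}$ and

$$\rho_{i+1}=\ell\sqrt{\alpha_i}=\rho_i/\sqrt{N_i}.$$

Let $\nu$ be the first $t\in[t_1,t_{k+1}]$ at which one of the following fails, with $\nu=\infty$ if none does.

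1. $|J_t|\le Cs$ and $\|h_t\|^2\le Cs\ell^2\eta$, with the constants of Lemma A.1.
2. If $t_i\le t\le t_{i+1}$ with $1\le i\le k$, then $\|p_t\|_\infty\le\rho_i/4$ and $\big\|\sum_{r=t_i}^{t-1}\alpha_i\zeta'_r\big\|_\infty\le\rho_i/4$.
3. If moreover $t\ge t_i+n/2$, then $\|p_t\|_\infty\le\rho_{i+1}/4$.

Condition 1 implies $\|h_t\|^2\le C/\ell<B^{-2}$, so (B.2) holds before $\nu$. At time $t_{i+1}$, the conditions for stage $i+1$ follow from those for stage $i$. Consequently, the event $\{t<\nu\}$ does not depend on whether the current stage ends at $t$.

**Lemma B.1.** *For an admissible schedule, $\mathbb P(\nu<\infty)$ is negligible.*

*Proof.* Lemma A.1 handles condition 1. For the others, we may therefore replace $\zeta_r$ by $\zeta_r\mathbf 1\{\|h_r\|\le1\}$. The bound on the sums of $\zeta'_r$ follows from (A.3) with $V=Cn\alpha_i^2$.

For fixed $t$, each coordinate of $p_t$ is a sum of martingale differences to which (A.3) applies with $V=C\Gamma_t$, where

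$$\Gamma_{t_1}=0,\qquad\Gamma_{t+1}=(1-\eta_t/B)\Gamma_t+\eta_t^2.$$

We have $\Gamma_t\le1$ by (A.1). During stage $i$,

$$\Gamma_t\le B\alpha_i+e^{-\alpha_i(t-t_i)/B}\Gamma_{t_i}.$$

If $t\ge t_i+n/2$, the exponential is at most $e^{-\ell/(2B)}\le\alpha_i$, so $\Gamma_t\le C\rho_{i+1}^2/\ell^2$. Using this bound at the end of the preceding stage, or $\Gamma_{t_1}=0$, we also get $\Gamma_t\le C\rho_i^2/\ell^2$ throughout stage $i$. A union bound completes the proof. ∎

Our measure of progress is

$$Q_\rho(u)=\|u_S\|^2+\sum_{j\notin S}(|u(j)|-\lambda+\rho)_+^2.$$

The ratio $Q_\rho/\rho^2$ serves as a smoothed count of spurious coordinates within distance $\rho$ of becoming active. The next lemma is the main step.

**Lemma B.2.** *Consider an admissible schedule in which stage $i\ge1$ has length $3n$. Put $q=\rho_i^{-2}\,\mathbb E[Q_{\rho_i}(u_{t_i});t_i<\nu]$. Then*

$$\frac1n\sum_{t=t_i+n}^{t_i+2n-1}\rho_{i+1}^{-2}\,\mathbb E[Q_{\rho_{i+1}}(u_t);t<\nu]\le\frac{C\ell^4q}{\sqrt{N_i}}+\mathrm{negl},$$

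*where $\mathrm{negl}$ denotes a negligible term.*

*Proof.* Shift time so that $t_i=0$. Write $\alpha=\alpha_i$, $\rho=\rho_i$ and $\gamma=\rho_{i+1}$. Thus $\gamma^2=\ell^2\alpha=\rho^2/N_i$, and $2\gamma\le\rho/4$.

Let $\omega_t$ equal zero for $t\le n/2$ and $t\ge3n-1$, equal one on $[n,2n]$, and be linear in between. Its increments have magnitude at most $2/n$. For a nonnegative process $Y$, write

$$[Y]=\frac1n\sum_{t=0}^{3n-1}\mathbb E[Y_t;t<\nu],\qquad[Y]_\omega=\frac1n\sum_{t=0}^{3n-1}\omega_t\,\mathbb E[Y_t;t<\nu].$$

Also put

$$\Lambda_t=\sum_{j\notin S}|w_t(j)|,\qquad R_t=\#\{j\notin S:|u_t(j)|>\lambda-2\gamma\}.$$

**Step 1: the total spurious mass.** Let $z$ be the Euclidean projection of $u_0$ onto $\{z:z_S=0,\ \|z\|_\infty\le\lambda-\rho\}$. Set

$$X_t=u_t-z+\alpha\sum_{r=0}^{t-1}\zeta'_r.$$

Then $\|X_0\|^2=Q_\rho(u_0)$, and (B.1) gives $X_{t+1}=X_t-\alpha Hb_t$.

Let $t<\nu$. On $S$ we have $X_t=b_t$. For $j\notin S$, condition 2 gives

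$$X_t(j)w_t(j)\ge\big(\lambda+|w_t(j)|-(\lambda-\rho)-\rho/2\big)|w_t(j)|.$$

Hence $\langle X_t,b_t\rangle\ge\|b_t\|^2+\rho\Lambda_t/2$, and

$$\|X_{t+1}\|_\star^2\le\|X_t\|_\star^2-\alpha\|b_t\|^2-\alpha\rho\Lambda_t.$$

In particular, $\|X_t\|^2\le BQ_\rho(u_0)$. Every coordinate counted by $R_t$ has $|X_t(j)|\ge\rho/2$. Combining these facts with the sum of the last display yields

$$[\Lambda]\le\frac{Bq\gamma}{\sqrt{N_i}},\qquad[\|b\|^2]\le Bq\gamma^2,\qquad[R]\le Cq. \tag{B.3}$$

In the remaining steps, pointwise estimates concern times $n/2\le t<\nu$. At these times,

$$\|p_t\|_\infty\le\gamma/4,\qquad\|b_t\|\le\|h_t\|+\sqrt s\,\gamma\le C/\sqrt\ell. \tag{B.4}$$

We write $\Delta_t=-\alpha(Hb_t+\zeta'_t)$ for the increment of $u_t$.

**Step 2: the size of the drift.** Define

$$U(u)=\tfrac12\|u_S\|^2+\tfrac12\sum_{j\notin S}(|u(j)|-\lambda-3\gamma)_+^2,\qquad U_t=U(u_t).$$

By (B.2) and (B.4), $U_t\le\|b_t\|^2/2$. The vector $f_t=b_t-\nabla U(u_t)$ vanishes on $S$ and satisfies $|f_t(j)|\le\min\{|w_t(j)|,4\gamma\}$ elsewhere. Thus $\|f_t\|^2\le4\gamma\Lambda_t$, and

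$$\langle\nabla U(u_t),Hb_t\rangle\ge\tfrac12\langle b_t,Hb_t\rangle-\tfrac12\langle f_t,Hf_t\rangle\ge\frac{\|b_t\|^2}{2B}-2\gamma\Lambda_t.$$

We bound the first-order Taylor remainder of $U$ on three groups of coordinates.

- On $S$ there is no noise, and the total remainder is at most $\alpha^2\|b_t\|^2/2$.
- At most $\Lambda_t/\gamma$ indices outside $S$ have $|u_t(j)|>\lambda+2\gamma$. Each contributes at most $C\alpha^2$ in conditional expectation.
- Every other index contributes at most $\frac12\mathbb E_t(|\Delta_t(j)|-\gamma)_+^2$. This is negligible by (A.2) and (B.4), since $\gamma/\alpha\ge\ell$.

Using $\alpha\le\gamma^2$, we obtain

$$\mathbb E_tU_{t+1}-U_t\le-\frac{\alpha}{4B}\|b_t\|^2+C\alpha\gamma\Lambda_t+\mathrm{negl}.$$

Multiply by $\omega_t\mathbf 1\{t<\nu\}$, take expectations and sum. Since $U\ge0$, summation by parts gives

$$\sum_t\omega_t\,\mathbb E[U_t-U_{t+1};t<\nu]\le\sum_t(\omega_t-\omega_{t-1})\,\mathbb E[U_t;t<\nu]\le[\|b\|^2].$$

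It follows from (B.3) that

$$[\|b\|^2]_\omega\le\frac{C[\|b\|^2]}{N_i}+C\gamma[\Lambda]+\mathrm{negl}\le\frac{Cq\gamma^2}{\sqrt{N_i}}+\mathrm{negl}. \tag{B.5}$$

**Step 3: a small drift cannot hold many coordinates near the threshold.** Let $g$ be the even convex function with $g(0)=g'(0)=0$ and

$$g''(a)=\min\{(|a|-\lambda+2\gamma)_+/\gamma,\ 1\}.$$

Put $G(u)=\sum_{j\notin S}g(u(j))$, $G_t=G(u_t)$ and $W_t=\sum_{j\notin S}g''(u_t(j))$.

For $j\notin S$, let $e_j=(|u_t(j)|-\lambda+2\gamma)_+$, so that $e_j\le3\gamma+|w_t(j)|$. Since $g''$ is nondecreasing in $|a|$, we have $|g'(u_t(j))|\le e_jg''(u_t(j))$ and $g(u_t(j))\le e_j^2/2$. Therefore

$$\|\nabla G(u_t)\|^2\le18\gamma^2W_t+2\|b_t\|^2,\qquad G_t\le9\gamma^2R_t+\|b_t\|^2. \tag{B.6}$$

Convexity and the same monotonicity give

$$g(a+\Delta)\ge g(a)+g'(a)\Delta+\tfrac12g''(a)(\operatorname{sgn}(a)\Delta)_+^2.$$

For $j\notin S$, the variable $\zeta'_t(j)$ is the inner product of $\zeta_t$ with a fixed vector of norm between $1$ and $C$. By (A.2), it is conditionally centered, with variance at least $1/B$ and fourth moment at most $C$. Hölder's inequality then gives $\mathbb E_t(\pm\zeta'_t(j))_+\ge c$. For large $C_0$, (B.4) implies $\mathbb E_t(\pm\Delta_t(j))_+^2\ge c\alpha^2$. Together with (B.6) and Young's inequality, this yields

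$$\mathbb E_tG_{t+1}-G_t\ge c\alpha^2W_t-\alpha\|\nabla G(u_t)\|\|b_t\|\ge\tfrac c2\alpha^2W_t-C\gamma^2\|b_t\|^2. \tag{B.7}$$

Summation by parts, (B.6) and (B.3) give

$$\sum_t\omega_t\,\mathbb E[G_{t+1}-G_t;t<\nu]\le Cq\gamma^2+\sum_t\omega_t\,\mathbb E[G_{t+1};\nu=t+1].$$

The last sum is negligible. Indeed, $G_{t+1}\le\sum_{j\notin S}(e_j^2+\Delta_t(j)^2)$ implies $\mathbb E[G_{t+1}^2;t<\nu]\le Cd^2$, so Cauchy–Schwarz and Lemma B.1 apply. Summing (B.7) and using (B.5), we conclude that

$$[W]_\omega\le\frac{C\gamma^2}{\alpha^2}[\|b\|^2]_\omega+\frac{Cq\gamma^2}{\alpha^2n}+\mathrm{negl}\le\frac{C\ell^4q}{\sqrt{N_i}}+\mathrm{negl}. \tag{B.8}$$

**Step 4: conclusion.** An index $j\notin S$ contributes to $Q_\gamma(u_t)$ only if $g''(u_t(j))=1$. Its contribution is at most $(2\gamma+|w_t(j)|)^2$. Hence

$$Q_\gamma(u_t)\le2\|b_t\|^2+8\gamma^2W_t.$$

The lemma follows from (B.5) and (B.8), since $\omega_t=1$ on $[n,2n]$. ∎

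*Proof of Theorem 1.* Conditionally on its stage lengths, Algorithm 1 uses an admissible schedule, and $\hat w=w_{t_{k+1}}$. Lemma A.1(b) with $i=k$ gives (3.3) for large $C_0$.

Let $q_i=\rho_i^{-2}\,\mathbb E[Q_{\rho_i}(u_{t_i});t_i<\nu]$, where the expectation now includes the stage lengths. Since $p_{t_1}=0$ and $\rho_1\le\lambda/2$, on $\{t_1<\nu\}$ we have

$$Q_{\rho_1}(u_{t_1})\le2\|h_{t_1}\|^2+2|J_{t_1}|\rho_1^2\le Cs\rho_1^2.$$

Thus $q_1\le Cs$.

Fix the lengths of the stages before $i$. Ending stage $i$ after $m\in[n,2n)$ steps produces the same state and the same event $\{t_i+m<\nu\}$ as observing a stage of length $3n$ after $m$ steps. Applying Lemma B.2 and averaging over the earlier lengths gives

$$q_{i+1}\le C\ell^4N_i^{-1/2}q_i+\mathrm{negl}.$$

We have $\prod_{r=1}^iN_r^{-1/2}=N^{-(1-2^{-i})}\ge1/n$. For large $C_0$, induction therefore yields

$$q_{i+1}\le\tfrac14s\ell^{5i}N^{-(1-2^{-i})}\qquad(1\le i\le k).$$

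On $\{t_{k+1}<\nu\}$, all signs on $S$ are correct. A false positive $j$ has $|u_{t_{k+1}}(j)|>\lambda-\rho_{k+1}/4$, so it contributes at least $\rho_{k+1}^2/2$ to $Q_{\rho_{k+1}}(u_{t_{k+1}})$. Consequently,

$$\mathbb E[\operatorname{Err}(\hat w)]\le2q_{k+1}+d\,\mathbb P(\nu<\infty).$$

The last term is negligible, which proves (3.2). ∎

*Proof of Corollary 2.* Here $N=\min\{n/s,\sqrt n\}/\ell^3$. In (a), $N\ge\ell^{10}/\delta^2$, so (3.1) holds and (3.2) gives the claim.

In (b), $n\ge s^2$ and $N=\sqrt n/\ell^3\ge\ell^{2^{k-1}}$, so (3.1) again holds. By Markov's inequality and (3.2),

$$\mathbb P(\operatorname{Err}(\hat w)\ge1)\le s\ell^{5k+3}n^{-(1-2^{-k})/2}\le\delta.$$

The estimation bound follows from (3.3) and $N\le\sqrt n$. ∎

## C Proof of the Lower Bounds

In this appendix, constants are absolute. We compare the spurious coordinates with independent Brownian motions observed on a common random clock.

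Given the past, the residual $r_t=\langle h_t,x_t\rangle-\xi_t$ has law $\mathcal N(0,\sigma_t^2)$ and is independent of $x_t-r_th_t/\sigma_t^2$. We may therefore generate an example as follows. First draw $r_t$. Next draw a conditionally independent copy $(x'_t,r'_t)$ of $(x_t,r_t)$, and set

$$x_t=x'_t+(r_t-r'_t)h_t/\sigma_t^2,\qquad y_t=\langle w_t,x_t\rangle-r_t.$$

The update becomes

$$v_{t+1}=v_t-\theta_th_t-\eta_tr_tx'_t,\qquad\theta_t=\eta_tr_t(r_t-r'_t)/\sigma_t^2.$$

Let $V_t=\sum_{m<t}\eta_m^2r_m^2$, and let $\epsilon_t(j)\in\{-1,1\}$ be the sign of $v_t(j)$, with value $1$ at zero. Given the past and $r_t$, the variables $-\epsilon_t(j)\eta_tr_tx'_t(j)$, $j\in D$, are independent with law $\mathcal N(0,V_{t+1}-V_t)$. We realize them as $Z_j(V_{t+1})-Z_j(V_t)$ for independent standard Brownian motions $Z_j$, and take all other randomness from an independent source. In the filtration generated by that source and the $Z_j$, each $V_t$ is a stopping time at which $v_t$ is known.

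For $j\in D$, put $a_t(j)=|v_t(j)|-1\ge-1$ and $\pi_t(j)=|\theta_t|\,a_t(j)_+$. The coordinate $w_t(j)$ is nonzero exactly when $a_t(j)>0$. From $|v_{t+1}(j)|\ge\epsilon_t(j)v_{t+1}(j)$, we get

$$a_{t+1}(j)\ge a_t(j)-\pi_t(j)+Z_j(V_{t+1})-Z_j(V_t). \tag{C.1}$$

With probability at least $1-(sT)^{-3}$, we have $|r_t|,|r'_t|\le C\sqrt L\,\sigma_t$ for all $t\le T$. If $\eta_t\le c/L$ with $c$ small, this implies

$$|\theta_t|\le\min\big\{1,\ C\sqrt{L(V_{t+1}-V_t)}\big\}. \tag{C.2}$$

**Lemma C.1.** *Assume predictable steps in $[0,c/L]$ and $CL/s\le\delta\le1/10$, with $c$ sufficiently small and $C$ sufficiently large. With probability at least $1-(sT)^{-2}$, (C.2) and the following statement hold. For every $n\le T$ there is $m'\le n$ with $V_n-V_{m'}\le2\delta^2$ such that at least $cs\delta$ indices $j\in D$ satisfy*

$$a_n(j)\ge3\delta-\Pi(j),\qquad\text{where }\Pi(j)=\sum_{t=m'}^{n-1}\pi_t(j), \tag{C.3}$$

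$$Z_j(V_n)-Z_j(V_t)\ge-2\delta\qquad(m'\le t\le n). \tag{C.4}$$

*Proof.* Take a grid of spacing $(sT)^{-4}$ in $[0,2]$. For $m\le T$, a grid point $g$ and $j\in D$, consider the reversed path

$$\beta(u)=Z_j(V_m+g)-Z_j(V_m+g-u),\qquad0\le u\le g.$$

Call $j$ *good for $(m,g)$* if

$$\beta\ge-\delta\ \text{on }[0,\min\{\delta^2,g\}],\qquad\beta\ge4\delta\ \text{on }(\delta^2,g],\qquad a_m(j)+\beta(g)\ge4\delta.$$

Given the past at $V_m$, the reversed paths are independent Brownian motions. We claim that $j$ is good with probability at least $c\delta$ if either $a_m(j)\ge1$ or $g\ge1/2$.

If $g\le\delta^2$ and $a_m(j)\ge1$, it suffices that $\beta$ stay above $-\delta$, which has probability at least $c$. Otherwise $g>\delta^2$. With probability at least $c$, the path stays above $-\delta$ until time $\delta^2$ and is then at least $5\delta$. By the reflection principle, its subsequent increment stays above $-\delta$ with probability at least $c\delta$. This suffices when $a_m(j)\ge1$. When $g\ge1/2$, we also require that increment to end above $1$. The probability of both requirements on the increment is

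$$\mathbb P\big(1\le\mathcal N(0,g-\delta^2)\le1+2\delta\big)\ge c\delta,$$

and they suffice because $a_m(j)\ge-1$. The claim follows.

Call $m$ *loaded* if at least $s/100$ indices have $a_m(j)\ge1$. The index $m=1$ is loaded. By (C.1) and (C.2),

$$a_m(j)\ge-1+Z_j(V_m)-Z_j(V_{m-1}),$$

and $\mathbb P(\mathcal N(0,1)\ge2)>1/50$. Since $s\delta\ge CL$, Chernoff and Gaussian tail bounds show that the following hold together with (C.2), with the stated probability.

- Every $m\le T$ with $V_m-V_{m-1}\ge1$ is loaded.
- Whenever $m$ is loaded or $g\ge1/2$, at least $cs\delta$ indices are good for $(m,g)$.
- Each $Z_j$ oscillates by at most $\delta$ on every interval $[V_m+g,\ V_m+g+(sT)^{-4}]$.

Now fix $n$, and let $m$ be the smallest index with $V_n-V_m\le2$. Then $m=1$, or $V_m-V_{m-1}\ge1$, or $V_n-V_m\ge1$. Let $g$ be the largest grid point not exceeding $V_n-V_m$. In each case, at least $cs\delta$ indices are good for $(m,g)$.

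Let $m'$ be the smallest index with $m'\ge m$ and $V_{m'}\ge V_m+g-\delta^2$. Then $m'\le n$ and $V_n-V_{m'}\le2\delta^2$. For a good index $j$, the oscillation bound gives (C.4), as well as

$$Z_j(V_n)-Z_j(V_t)\ge3\delta\quad(m\le t<m'),\qquad a_m(j)+Z_j(V_n)-Z_j(V_m)\ge3\delta.$$

If $a_t(j)>0$ for some $t\in[m,m')$, sum (C.1) from the last such $t$ and use $a_t(j)-\pi_t(j)\ge0$. Otherwise, sum (C.1) from $m$. Both cases give (C.3). ∎

*Proof of Theorem 3.* (a) Apply Lemma C.1 with $\delta=c'/\sqrt{LT}$ for a small absolute constant $c'$. The assumption on $T$ makes this choice permissible. By (C.2) and Cauchy–Schwarz,

$$\sum_{t=m'}^{n-1}|\theta_t|\le C\sqrt{2LT\delta^2}\le\tfrac12.$$

Let $j$ satisfy (C.3) and (C.4), and suppose that $a_n(j)\le0$. Summing (C.1) from $t$ to $n-1$ gives $a_t(j)\le2\delta+\Pi(j)$ for $m'\le t\le n$. Hence $\Pi(j)\le(2\delta+\Pi(j))/2$, so $\Pi(j)\le2\delta$. Then (C.3) gives $a_n(j)\ge\delta$, a contradiction. Every $w_n$ with $n\le T$ therefore has at least $cs\delta$ nonzero entries in $D$.

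(b) Apply Lemma C.1 with $n=T$ and $\delta=\eta\sqrt T/10$. The variables $r_t/\sigma_t$ are independent standard normals, and $\sigma_t\ge1$. Since $T\ge L/c$, with probability at least $1-(sT)^{-2}$ we have

$$V_T-V_{\lceil T/2\rceil}\ge\eta^2T/4>2\delta^2.$$

On this event $m'>T/2$. For each index supplied by the lemma, (C.3) shows that $a_T(j)>0$ or $\Pi(j)>0$. In either case, $w_t(j)\ne0$ for some $t\in[T/2,T]$.

It remains to exclude cancellation in the average. Given the past, $r_{t-1}x_{t-1}(j)$ is a nonconstant polynomial in independent Gaussian variables and has no atoms. Thus $w_t(j)$ has no atom other than zero, and almost surely a nonzero $w_t(j)$ does not cancel the sum of the preceding terms. This holds for all $t$ simultaneously, in particular for the last nonzero term in the window. The suffix average is therefore nonzero at each of these $cs\delta$ indices. ∎
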